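# Limits to second-order extensions of the Poisson score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson log-likelihood is the standard scoring function for intensity forecasts, and it stays consistent when the data are clustered. We ask whether it can be extended so that a forecaster who also reports the correct pair correlation is rewarded, while Poisson forecasts keep their ranking. Such a reward is possible if and only if the covariance density is not completely positive. Inhibition can therefore be rewarded, but the clustering of Thomas processes, standard log-Gaussian Cox processes and spatially homogeneous aftershock models cannot. If expected counts are capped at $M$, the best reward for such clustering is of order $(\log M)/M$, and we find the constant. Two growth thresholds delimit the obstruction. A scoring function for cell expectations has a strictly consistent second-order extension exactly when its generator grows at least quadratically. The Poisson score can accommodate statistics of size $n\log n$ in the number $n$ of points, and this order is sharp.

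## 1 Introduction

Earthquakes, infections and crimes occur in clusters, and a forecast that describes the clustering says more than one that gives only expected counts. Routine evaluation nevertheless concentrates on expected counts. In seismology it rests on the Poisson log-likelihood (Schorlemmer et al., 2007), which assigns to an intensity $\lambda$ and a pattern $\varphi=\{y_1,\dots,y_n\}$ the *Poisson score*

$$S_{\rm pois}(\lambda,\varphi)=-\sum_{i=1}^n\log\lambda(y_i)+\int\lambda(x)\,dx .$$

Brehmer et al. (2024) show that this score is strictly consistent for the intensity whether or not the data are Poisson. Brehmer et al. (2025) argue that it suits earthquake forecasts better than the quadratic score.

Clustering can be scored as well. Brehmer et al. (2024, Section S2) construct strictly consistent scoring functions for product densities and the $K$-function, and Heinrich-Mertsching et al. (2024) score the distributions of summary statistics. These scores are separate from the Poisson score. Adding one of them to it can change the ranking of forecasters who use Poisson models, and that ranking is the one practitioners have agreed on.

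Is there a scoring function for intensity and pair correlation that reduces to the Poisson score whenever no interaction is forecast? Two precedents suggest so. For real outcomes, the score of Dawid and Sebastiani (1999) is strictly consistent for mean and variance, and it reduces to squared error at unit variance. For point patterns, the logarithmic score is strictly consistent for the whole distribution, and it reduces to the Poisson score on Poisson forecasts. We show that the second-order case behaves differently, and we determine exactly which interactions can be rewarded. We impose no smoothness, locality or likelihood form on the scores. To our knowledge the question has not been studied. The nearest earlier results concern maximum entropy problems and are discussed at the end.

Section 2 sets up extensions and two general tools. Section 3 contains the results for product densities. Section 4 treats summary statistics, and Section 5 turns to earthquake models. Section 6 is a discussion.

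## 2 Scoring functions and their extensions

### 2.1 Technical context

Let $\mathcal X$ be a bounded Borel subset of $\mathbb R^d$ of positive volume with Lebesgue measure, or a finite set of grid cells with counting measure. Patterns may contain repeated points. We write $\langle\cdot,\cdot\rangle$ for the integral of a product over $\mathcal X$ or $\mathcal X^2$. We also put $(z\otimes z')(x,y)=z(x)z'(y)$, and $|z|=\int z$ for $z\ge0$.

Let $\mathcal L$ be the set of measurable functions on $\mathcal X$ that are bounded away from $0$ and $\infty$. Let $\mathcal P$ be the convex class of laws of finite point processes with intensity $\lambda_P\in\mathcal L$ and bounded second-order product density $\rho_P$ (Daley and Vere-Jones, 2003). The *covariance density* is

$$c_P=\rho_P-\lambda_P\otimes\lambda_P .$$

It vanishes for the Poisson law $\Pi_\lambda$ with intensity $\lambda$.

We consider functionals $\Gamma(P)=(\lambda_P,T(P))$, where $T$ is affine under mixing. The main case is $\Gamma_2(P)=(\lambda_P,\rho_P)$. Reports are elements of $\mathsf A=\Gamma(\mathcal P)$, and $[\lambda]=\Gamma(\Pi_\lambda)$ is a *Poisson report*.

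A scoring function $S(r,\varphi)$ must be integrable in $\varphi$ under every $P\in\mathcal P$, and $S(r,P)$ denotes its expectation. It is *consistent* if

$$d(r,P):=S(r,P)-S(\Gamma(P),P)\ge0$$

for all $r$ and $P$, and *strictly consistent* if equality forces $r=\Gamma(P)$. The *reward*

$$R(P):=d([\lambda_P],P)$$

is the expected advantage of the true report over the Poisson report with the true intensity.

A strictly convex $f:\mathcal L\to\mathbb R$ whose subgradients $f'_\lambda$ are bounded functions generates the intensity score

$$S_f(\lambda,\varphi)=-f(\lambda)-\sum_i f'_\lambda(y_i)+\langle f'_\lambda,\lambda\rangle .$$

Its expectation is $-f(\lambda_P)+D(\lambda_P,\lambda)$, where $D(\mu,\lambda)=f(\mu)-f(\lambda)-\langle f'_\lambda,\mu-\lambda\rangle$ is positive for $\mu\ne\lambda$. The Poisson score has $f(\lambda)=\int\lambda(\log\lambda-1)$. In that case

$$D(\mu,\lambda)=\int\{\mu\log(\mu/\lambda)-\mu+\lambda\}$$

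is the Kullback–Leibler divergence of $\Pi_\mu$ from $\Pi_\lambda$.

We call $S$ an *extension* of $S_f$ if $S([\lambda],P)=S_f(\lambda,P)$ for all $\lambda$ and $P$. Up to normalization, this only asks that rankings be preserved.

**Proposition 1 (rankings).** *Suppose that under every $P\in\mathcal P$ the expected scores $S([\lambda],P)$ and $S_f(\lambda,P)$ induce the same weak order on $\mathcal L$. Then $(S-b)/a$ is an extension of $S_f$ for some constant $a>0$ and some function $b$ of the pattern.*

*Proof.* For $\lambda\ne\mu$ let $A_{\lambda\mu}(P)=S([\lambda],P)-S([\mu],P)$, and define $B_{\lambda\mu}$ likewise from $S_f$. These affine functions have the same sign, and $B_{\lambda\mu}$ takes both signs. If $B_{\lambda\mu}(P)>0>B_{\lambda\mu}(Q)$, both functions vanish at the same mixture of $P$ and $Q$, so their ratio is the same at $P$ and $Q$. Hence $A_{\lambda\mu}=a_{\lambda\mu}B_{\lambda\mu}$ with $a_{\lambda\mu}>0$.

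For distinct $\lambda,\mu,\nu$, the functions $B_{\lambda\mu}$ and $B_{\mu\nu}$ are linearly independent. Otherwise, evaluation at $\Pi_\mu$ gives $B_{\mu\nu}=-kB_{\lambda\mu}$ with $k>0$, so $B_{\lambda\nu}=(1-k)B_{\lambda\mu}$. Evaluation at $\Pi_\lambda$ then gives $k<1$, and evaluation at $\Pi_\nu$ gives $k>1$.

Now $A_{\lambda\mu}+A_{\mu\nu}=A_{\lambda\nu}$ implies $a_{\lambda\mu}=a_{\mu\nu}=a_{\lambda\nu}$, so all these constants equal one number $a$. Take $b=S([1],\cdot)-aS_f(1,\cdot)$. ∎

### 2.2 Two general tools

Call a report $r$ *internal* if for every $P\in\mathcal P$ we can write $r=\Gamma(tP+(1-t)Q)$ with $t\in(0,1]$ and $Q\in\mathcal P$. A convex combination of reports is internal if it gives positive weight to an internal report.

The first lemma is a version of the Bregman characterization for expectations (Abernethy and Frongillo, 2012; Frongillo and Kash, 2015). We prove the form that we need.

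**Lemma 1.** *Let $S$ be consistent and let $r_0$ be internal.*

*(i) For internal $r_1$, the difference $S(r_1,P)-S(r_0,P)$ depends on $P$ only through $\Gamma(P)$.*

*(ii) $S(\Gamma(P),P)=\inf\{S(r,P): r\text{ internal}\}$ for every $P$.*

*Proof.* (i) Let $\Gamma(P)=\Gamma(P')$ and $\omega(r)=S(r,P)-S(r,P')$. We must show that $\omega(r_0)=\omega(r_1)$. Applying internality to $(P+P')/2$ yields $\varepsilon>0$ and laws $Q_0,Q_1$ with $\Gamma(Q_i)=r_i$ and $Q_i\pm\varepsilon(P-P')\in\mathcal P$.

Put $Q_t=(1-t)Q_0+tQ_1$ and $r_t=\Gamma(Q_t)$. Both laws $Q_t\pm\varepsilon(P-P')$ have true report $r_t$, so consistency gives

$$\varepsilon|\omega(r_s)-\omega(r_t)|\le S(r_s,Q_t)-S(r_t,Q_t).$$

Add the same inequality with $s$ and $t$ exchanged. With $m(t)=S(r_t,Q_1)-S(r_t,Q_0)$ we get

$$2\varepsilon|\omega(r_s)-\omega(r_t)|\le(t-s)\{m(s)-m(t)\}.$$

Summing over consecutive multiples of $1/N$ gives $2\varepsilon|\omega(r_0)-\omega(r_1)|\le\{m(0)-m(1)\}/N$. Let $N\to\infty$.

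(ii) Take $Q$ with $\Gamma(Q)=r_0$. For $0<t<1$ the report $\tilde r_t=\Gamma((1-t)P+tQ)$ is internal. Consistency at $Q$ and at the mixture gives

$$(1-t)S(\tilde r_t,P)+tS(r_0,Q)\le(1-t)S(\Gamma(P),P)+tS(\Gamma(P),Q).$$

Let $t\to0$. ∎

The second lemma builds extensions by mixing two-way choices, an idea familiar from mixture representations of scores (Ehm et al., 2016). An *option* is a measurable function $q$ of the pattern with three properties:

- $|q|\le C(1+n^2)$ for some constant $C$;
- $\mathbb E_Pq=\bar q(\Gamma(P))$ for some function $\bar q$ on $\mathsf A$;
- $\bar q([\mu])\ge-f(\mu)$ for all $\mu\in\mathcal L$.

Its *gain* at a report $r$ with intensity $\lambda$ is $\gamma_q(r)=-f(\lambda)-\bar q(r)$. The third property says that no Poisson forecaster gains by exchanging $S_f$ for $q$.

**Lemma 2.** *Let $\mathsf A$ carry a separable metric, and let $\mathcal Q$ be a family of options with continuous $\bar q$. Then $S_f$ has a consistent extension with the following properties.*

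*(i) $R(P)>0$ whenever $\gamma_q(\Gamma(P))>0$ for some $q\in\mathcal Q$.*

*(ii) It is strictly consistent if any two distinct reports $r,r'$ with equal intensity satisfy $\gamma_q(r)\gamma_q(r')<0$ for some $q\in\mathcal Q$.*

*Proof.* Adding $|f(\lambda)-f(\lambda')|$ to the metric preserves separability and makes each $\gamma_q$ continuous. The sets $\{\gamma_q>0\}\subseteq\mathsf A$ and $\{\gamma_q(r)\gamma_q(r')<0\}\subseteq\mathsf A^2$ are then open. By the Lindelöf property, we may replace $\mathcal Q$ by a sequence $q_1,q_2,\dots$ without changing the union of either family of sets.

Let $S_j(r,\cdot)=q_j$ if $\gamma_{q_j}(r)>0$, and $S_j(r,\cdot)=S_f(\lambda,\cdot)$ otherwise. This extends $S_f$. It is consistent, because the true report selects whichever of $q_j$ and the functions $S_f(\mu,\cdot)$ has the smallest expectation. Its reward is $\max\{\gamma_{q_j}(\Gamma(P)),0\}$.

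Set $S=w_0S_f+\sum_jw_jS_j$. Here the weights are positive, sum to one, and satisfy $\sum_j w_jC_j<\infty$, where $C_j$ is the growth constant of $q_j$. This gives (i).

For (ii), let $r$ be the true report. A wrong intensity is penalized by the first term. A report $r'$ with the right intensity and $\gamma_{q_j}(r)\gamma_{q_j}(r')<0$ loses $|\gamma_{q_j}(r)|>0$ under $S_j$. ∎

## 3 Consistent extensions for the product density

Throughout this section $\Gamma=\Gamma_2$, and $\mathsf A$ carries the $L^1\times L^1$ metric.

### 3.1 Quadratic structure

**Lemma 3.** *Every Poisson report is internal. If $S$ is consistent, $r$ is internal and $\lambda\in\mathcal L$, then there are $a\in\mathbb R$ and integrable functions $v,u$, with $u$ symmetric, such that*

$$\Delta(P):=S(r,P)-S([\lambda],P)=a+\langle v,\lambda_P\rangle+\langle u,\rho_P\rangle,\qquad P\in\mathcal P. \tag{1}$$

*Proof.* Define a signed measure $\sigma_P$ on patterns with at most two points by

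$$\begin{aligned}\int g\,d\sigma_P=g(\emptyset)&+\int\{g(\{x\})-g(\emptyset)\}\lambda_P(x)\,dx\\&+\frac12\iint\{g(\{x,y\})-g(\{x\})-g(\{y\})+g(\emptyset)\}\rho_P(x,y)\,dx\,dy .\end{aligned}$$

Inserting constants, sums over points and sums over pairs shows that $\sigma_P$ has mass one, intensity $\lambda_P$ and product density $\rho_P$. It has a bounded density with respect to $\Pi=\Pi_\lambda$, because $\lambda$ is bounded below.

For small $\varepsilon>0$, therefore, $Q=\Pi+\varepsilon(\sigma_\Pi-\sigma_P)$ lies in $\mathcal P$. The mixture $(Q+\varepsilon P)/(1+\varepsilon)$ has report $[\lambda]$, so $[\lambda]$ is internal.

Likewise $(1-\varepsilon)\Pi+\varepsilon\sigma_P$ lies in $\mathcal P$ and has the same report as $(1-\varepsilon)\Pi+\varepsilon P$. Lemma 1(i) gives $\Delta(P)=\int g\,d\sigma_P$ for $g=S(r,\cdot)-S([\lambda],\cdot)$. This is (1), and the coefficients are integrable because $g$ is $\Pi$-integrable. ∎

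To construct options, take $\lambda\in\mathcal L$ and a symmetric kernel $u$, and put

$$W_{\lambda,u}(\varphi)=\sum_{i\ne j}u(y_i,y_j)-2\sum_i\int u(y_i,x)\lambda(x)\,dx+\langle u,\lambda\otimes\lambda\rangle .$$

By Campbell's theorem,

$$\mathbb E_PW_{\lambda,u}=\langle u,c_P\rangle+\langle u,\xi\otimes\xi\rangle,\qquad \xi=\lambda_P-\lambda. \tag{2}$$

For bounded $u$ and $\varepsilon,\eta>0$, the function $q=S_f(\lambda,\cdot)+\varepsilon(W_{\lambda,u}+\eta)$ has continuous $\bar q$. It is an option provided that

$$D(\lambda+\xi,\lambda)+\varepsilon\{\langle u,\xi\otimes\xi\rangle+\eta\}\ge0\quad\text{whenever }\lambda+\xi\in\mathcal L. \tag{3}$$

Its gain at a report with intensity $\lambda$ and covariance density $c$ is $-\varepsilon\{\langle u,c\rangle+\eta\}$.

### 3.2 Clustering

A matrix is *completely positive* if it is a finite sum of matrices $zz^\top$ with nonnegative vectors $z$. These matrices form a closed convex cone (Berman and Shaked-Monderer, 2003). We call a bounded symmetric function $c$ completely positive if the matrix $\big(\iint_{B_i\times B_j}c\big)_{i,j}$ is completely positive for every finite measurable partition $(B_i)$ of $\mathcal X$. Since the cone is closed, this holds for every mixture

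$$c=\int z_a\otimes z_a\,\pi(da),\qquad z_a\ge0. \tag{4}$$

Conversely, let $c$ be completely positive, and take nested finite partitions that generate the Borel sets. Let $c_j$ be obtained by averaging $c$ over products of cells of the $j$-th partition. Then $c_j$ is a finite sum of terms $z\otimes z$ with nonnegative step functions $z$. By martingale convergence,

$$c_j\to c\ \text{ a.e.},\qquad 0\le c_j\le\|c\|_\infty . \tag{5}$$

**Theorem 1 (which interactions can be rewarded).**

*(i) If $c_P$ is completely positive, then $R(P)=0$ for every consistent extension of the Poisson score. More generally, $R(P)=0$ for every consistent $S$ that satisfies, with $\lambda=\lambda_P$,*

$$\liminf_{t\to\infty}t^{-2}\,d([\lambda],\Pi_{\lambda+tz})=0\quad\text{for all bounded }z\ge0. \tag{6}$$

*(ii) There is a single consistent extension of the Poisson score with $R(P)>0$ for every $P$ whose covariance density is not completely positive.*

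*Proof.* (i) For an extension of the Poisson score, $d([\lambda],\Pi_{\lambda+tz})=D(\lambda+tz,\lambda)=O(t\log t)$. So it suffices to assume (6).

Let $r$ be internal and use (1). Consistency gives $\Delta(Q)\ge-d([\lambda],Q)$ for all $Q$. Insert $Q=\Pi_{\lambda+tz}$, divide by $t^2$ and apply (6). This yields

$$\langle u,z\otimes z\rangle\ge0\quad\text{for all bounded }z\ge0 .$$

By (5) and dominated convergence, $\langle u,c_P\rangle\ge0$. Since $\Delta(\Pi_\lambda)\ge0$, we obtain

$$\Delta(P)=\Delta(\Pi_\lambda)+\langle u,c_P\rangle\ge0. \tag{7}$$

Thus no internal report beats $[\lambda]$ under $P$. By Lemma 1(ii), neither does the true report.

(ii) Let $c_P$ not be completely positive, and put $\lambda=\lambda_P$. For some partition, a hyperplane separates the cell matrix of $c_P$ from the closed cone. This gives a symmetric step function $u$ with $\langle u,c_P\rangle<0$ and $\langle u,z\otimes z\rangle\ge0$ for all bounded $z\ge0$. Put $\eta=-\langle u,c_P\rangle/2$. We verify (3) for small $\varepsilon$.

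Split $\xi=\xi_+-\xi_-$ into positive and negative parts. As $\xi_-\le\lambda$,

$$\langle u,\xi\otimes\xi\rangle\ge-2\langle u,\xi_+\otimes\xi_-\rangle\ge-C\|\xi\|_1,\qquad C=2\|u\|_\infty|\lambda| .$$

Next use the inequality $x\log x-x+1\ge s(x-1)-(e^s-1-s)$ with $x=1+\xi/\lambda$ and $s=\theta\operatorname{sign}\xi$. For $\theta>0$ it gives

$$D(\lambda+\xi,\lambda)\ge\theta\|\xi\|_1-|\lambda|(e^\theta-1-\theta).$$

With $\theta=\varepsilon C$, the left side of (3) is at least $\varepsilon\eta-|\lambda|(e^{\varepsilon C}-1-\varepsilon C)$. This is positive for small $\varepsilon$.

The resulting option has gain $\varepsilon\eta>0$ at $\Gamma_2(P)$. Apply Lemma 2(i) to the family of all these options. ∎

By Proposition 1, it follows that *every strictly consistent scoring function for intensity and product density disagrees with the Poisson log-likelihood about the ranking of some pair of Poisson forecasts under some law*. The unrewarded laws include the usual cluster models, whenever they belong to $\mathcal P$.

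**Example 1 (Cox cluster processes).** Suppose that Poisson parents $a$ with intensity measure $\pi$ produce Poisson offspring with intensity $z_a$. The offspring process has covariance density (4). This covers Thomas and Matérn cluster processes, homogeneous or not.

**Example 2 (log-Gaussian Cox processes).** Let the Gaussian field have covariance $\chi(\|x-y\|^2)$ with $\chi$ completely monotone, as for the exponential and Gaussian covariances. Then

$$c_P(x,y)=\lambda(x)\lambda(y)\{e^{\chi(\|x-y\|^2)}-1\}.$$

The function $e^\chi-1$ is again completely monotone. By Bernstein's theorem, the last factor is a mixture of kernels $e^{-s\|x-y\|^2}$ with $s\ge0$. Each is constant or equals $\int k(x-w)k(y-w)\,dw$ for a Gaussian function $k$. Hence $c_P$ has the form (4).

**Example 3 (cell counts).** On a grid, $c_P$ is the covariance matrix of the counts minus the diagonal matrix of their means. Let the report $r$ have intensity $\lambda$ and covariance density $c=\sum_l z_l\otimes z_l$ in the interior of the completely positive cone. Then every consistent extension of the Poisson score ignores $c$ altogether: $S(r,Q)=S_{\rm pois}(\lambda,Q)$ for all $Q$.

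To see this, take independent Poisson variables $N_l$ with mean $2/s^2$, for large $s$. The Cox process driven by $\lambda+s\sum_l(N_l-2/s^2)z_l$ has covariance density $2c$. So $r$ lies halfway between a report and $[\lambda]$, and is internal.

At a law with report $r$, both terms on the right of (7) vanish. Since $c$ is an interior point of the cone, $u=0$. Then $a+\langle v,\mu\rangle\ge-D(\mu,\lambda)$ for all $\mu$, with equality at $\mu=\lambda$. This forces $v=0$ and $a=0$.

For a single cell, the conclusion covers every report whose variance exceeds its mean.

### 3.3 Inhibition

For inhibition there is an explicit score. Regard a reported covariance density $c$ as a symmetric Hilbert–Schmidt operator. Let $c=c^+-c^-$ be its spectral decomposition into orthogonal positive semidefinite parts.

**Proposition 2.** *For a report $r$ with intensity $\lambda$ and covariance density $c$, let*

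$$S(r,\varphi)=S_{\rm pois}(\lambda,\varphi)+W_{\lambda,c^-}(\varphi)+\tfrac12\|c^-\|_2^2 .$$

*This is a consistent extension of the Poisson score, with reward $R(P)=\frac12\|c_P^-\|_2^2$. It is strictly consistent when laws and reports are restricted to negative semidefinite covariance densities.*

*Proof.* The score is integrable because $c^-\in L^2$, and it equals $S_{\rm pois}$ when $c=0$. By (2), with $\xi=\lambda_P-\lambda$,

$$d(r,P)=D(\lambda_P,\lambda)+\langle c^-,\xi\otimes\xi\rangle+\langle c^-,c_P^+\rangle+\tfrac12\|c^--c_P^-\|_2^2 .$$

All four terms are nonnegative, and their sum vanishes only if $\lambda=\lambda_P$ and $c^-=c_P^-$. Taking $r=[\lambda_P]$ gives the reward. ∎

A determinantal process with Hermitian kernel $C$ has $c_P=-|C|^2$. This is negative semidefinite by the Schur product theorem, so the proposition applies.

### 3.4 Bounded intensities

The proof of Theorem 1(i) uses very large intensities, so one might hope to escape it by capping the expected count. Let $\mathcal P_M=\{P\in\mathcal P:|\lambda_P|<M\}$. Let $R_M(P)$ be the supremum of the reward over all consistent extensions of the Poisson score, with $\mathcal P_M$ in place of $\mathcal P$.

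**Theorem 2 (size of the reward).** *Let $c_P\ne0$ be completely positive, and let $V=\iint c_P=\operatorname{Var}_P(n)-\mathbb E_P(n)$. Then*

$$R_M(P)=V\,\frac{\log M}{M}+O\Big(\frac1M\Big)\qquad\text{as }M\to\infty .$$

*Proof.* Put $\lambda=\lambda_P$ and $m=|\lambda|$. By (5), $c_P\ge0$, so $V>0$.

*Lower bound.* Jensen's inequality gives $D(\mu,\lambda)\ge\kappa(|\mu|)(|\mu|-m)^2$, where

$$\kappa(x)=\frac{x\log(x/m)-x+m}{(x-m)^2}=\int_0^1\frac{1-s}{m+s(x-m)}\,ds .$$

The function $\kappa$ is decreasing. By (2), $S_{\rm pois}(\lambda,\cdot)-\kappa(M)W_{\lambda,1}$ is therefore an option relative to $\mathcal P_M$. The two-way score in the proof of Lemma 2 has reward $\kappa(M)V$, which is of the stated size.

*Upper bound.* We imitate each $c_j$ in (5) by rare large bursts. Write $c_j=\sum_l z_l\otimes z_l$ with $|z_l|>0$, so that $\sum_l|z_l|^2=V$. Let $Z$ equal $z_l/|z_l|$ with probability $|z_l|^2/V$, and put $\bar Z=\mathbb EZ$. Then

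$$|Z|=1,\qquad \mathbb E\,Z\otimes Z=c_j/V,\qquad \bar Z(x)^2\le\mathbb EZ(x)^2\le\|c_P\|_\infty/V .$$

Let $t=M-m$, and let $p\le1/2$ solve $t^2p(1-p)=V$. Thus $p=V/M^2+O(M^{-3})$. Let $Y$ equal $0$, $Z$ or $\bar Z$ with probabilities $1-p$, $p(1-p)$ and $p^2$, the choice being independent of $Z$. Set

$$\Lambda=\lambda+t(Y-p\bar Z).$$

We have $\mathbb EY=p\bar Z$ and $\operatorname{Cov}Y=p(1-p)c_j/V$. So $\Lambda$ has mean $\lambda$ and covariance exactly $c_j$. For large $M$ it lies in $\mathcal L$ and satisfies $|\Lambda|<M$. This and the following estimates are uniform in $j$.

On $\{Y=0\}$ we have $D(\Lambda,\lambda)\le\int(\Lambda-\lambda)^2/\lambda=O(M^{-2})$. On $\{Y\ne0\}$ we have $|\Lambda|\ge m$ and $\Lambda\le\lambda+MY$. The inequality $\log x\le\log M+x/M$ then gives

$$\mathbb E\{D(\Lambda,\lambda)\mid Y\ne0\}\le M\log M+\frac1M\int\frac{\mathbb E(\Lambda^2\mid Y\neq0)}{\lambda}=M\log M+O(M).$$

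Hence $\mathbb ED(\Lambda,\lambda)\le V(\log M)/M+O(1/M)$.

Let $Q_j$ be the Cox law driven by $\Lambda$. For any consistent extension and any report $r$,

$$S(r,Q_j)=\mathbb E\,S(r,\Pi_\Lambda)\ge-\mathbb Ef(\Lambda)=-f(\lambda)-\mathbb ED(\Lambda,\lambda).$$

Lemmas 1 and 3 hold on $\mathcal P_M$ with the same proofs. For internal $r$, (1) and (5) give $S(r,Q_j)\to S(r,P)$. Since $S([\lambda],P)=-f(\lambda)$, Lemma 1(ii) completes the proof. ∎

To leading order, the best reward depends only on the overdispersion of the total count. The size and shape of the clusters do not enter otherwise.

### 3.5 Other scoring functions for the intensity

We now ask which intensity scores avoid the obstruction. Besides all scores $S_f$ on a grid, we consider on a general $\mathcal X$ the generators

$$f(\lambda)=\int\lambda\log(\lambda/|\lambda|)+\psi(|\lambda|),\qquad\psi\text{ strictly convex on }(0,\infty). \tag{8}$$

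These give the scores of Brehmer et al. (2024, Proposition 2) with a logarithmic score for the shape. Here $D(\mu,\lambda)$ is $|\mu|$ times the Kullback–Leibler divergence of the normalized intensities, plus the Bregman divergence of $\psi$ between the total masses.

**Theorem 3 (quadratic threshold).** *Let $\mathcal X$ be finite, or let $f$ have the form (8). Then $S_f$ has a strictly consistent extension if and only if*

$$\liminf_{|\lambda|\to\infty}f(\lambda)/|\lambda|^2>0. \tag{9}$$

*Proof.* *Necessity.* Let $S$ be a strictly consistent extension, and let $z\ge0$ be bounded and nonzero. For small $s>0$, the law $P=\frac12\Pi_1+\frac14\Pi_{1+sz}+\frac14\Pi_{1-sz}$ has an internal report $r$ and covariance density $s^2z\otimes z/2$.

Use (1) with $\lambda=1$. Strict consistency gives $\Delta(P)<0\le\Delta(\Pi_1)$, so $\langle u,z\otimes z\rangle<0$. Moreover, for all $\mu\in\mathcal L$,

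$$D(\mu,1)\ge-\Delta(\Pi_\mu)=-a-\langle v,\mu\rangle-\langle u,\mu\otimes\mu\rangle,$$

and $D(\mu,1)=f(\mu)+O(1+|\mu|)$.

On a grid, this gives quadratic growth uniformly over directions near $z$. Compactness of the simplex of directions yields (9). For (8), take $z=1$ and constant $\mu$. This suffices because constants minimize $f$ among intensities of given mass.

*Sufficiency.* Fix $\lambda$ and $\delta>0$. First, $D(\mu,\lambda)$ is bounded away from zero on $\|\mu-\lambda\|_1\ge\delta$. On a grid this holds because $D(\cdot,\lambda)$ has a positive minimum on a small sphere around $\lambda$ and increases along rays. For (8), $D(\mu_j,\lambda)\to0$ forces $|\mu_j|\to|\lambda|$, and then $\mu_j\to\lambda$ in $L^1$ by Pinsker's inequality.

Together with (9), this gives $\kappa>0$ such that

$$D(\mu,\lambda)\ge\kappa\|\mu-\lambda\|_1^2\quad\text{whenever }\|\mu-\lambda\|_1\ge\delta .$$

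Given a bounded symmetric $u\ne0$ and $\eta>0$, choose $\delta^2=\eta/\|u\|_\infty$ and $\varepsilon=\kappa/\|u\|_\infty$. Then (3) holds.

Now take two reports with intensity $\lambda$ and covariance densities $c\ne c'$. For one of the choices $u=\pm(c-c')$, some negative number $-\eta$ lies strictly between $\langle u,c\rangle$ and $\langle u,c'\rangle$. The corresponding option has gains of opposite signs at the two reports. Lemma 2(ii) applies. ∎

**Example 4 (two similar scores).** The simulations of Brehmer et al. (2024) use (8) with $\psi(m)=m^2/10$ and with $\psi(m)=m(\log m-1)$, the latter being the Poisson score. The two behave much alike there. Yet the first has a strictly consistent second-order extension and the second has none.

## 4 Summary statistics

One can also keep the Poisson score and describe clustering differently. We replace the product density by expectations of measurable statistics $h$ of the pattern, and write $H(\lambda)=\mathbb E_{\Pi_\lambda}h$.

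**Theorem 4 (the $n\log n$ threshold).**

*(i) Let $h_1,h_2,\dots$ satisfy $|h_i|\le C_i\{1+n\log(1+n)\}$. Then the Poisson score has a strictly consistent extension to $\Gamma(P)=(\lambda_P,\mathbb E_Ph_1,\mathbb E_Ph_2,\dots)$.*

*(ii) Let $|h|\le C(1+n^2)$, and suppose that $\limsup_{t\to\infty}H(tz)/(t\log t)=\infty$ for some $z\in\mathcal L$. Then every consistent extension of the Poisson score to $\Gamma(P)=(\lambda_P,\mathbb E_Ph)$ has $R(P)=0$ whenever $\mathbb E_Ph\ge H(\lambda_P)$. None is strictly consistent.*

*Proof.* (i) Give $\mathsf A$ the topology of $L^1\times\mathbb R^{\mathbb N}$. Take two reports with intensity $\lambda$ that assign values $\tau\ne\tau'$ to some $h=h_i$. Choose $\theta\ne H(\lambda)$ strictly between these values. Changing the sign of $h$ if necessary, we may assume $\theta>H(\lambda)$.

Poisson probabilities decay like $e^{-n\log n+O(n)}$, so $h$ has a finite moment generating function near zero under $\Pi_\lambda$. Thus $\log\mathbb E_{\Pi_\lambda}e^{\varepsilon h}\le\varepsilon\theta$ for small $\varepsilon>0$. The variational inequality for the Kullback–Leibler divergence gives, for all $\mu$,

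$$\varepsilon H(\mu)\le D(\mu,\lambda)+\log\mathbb E_{\Pi_\lambda}e^{\varepsilon h}\le D(\mu,\lambda)+\varepsilon\theta .$$

Hence $q=S_{\rm pois}(\lambda,\cdot)-\varepsilon(h-\theta)$ is an option, and $\bar q$ is continuous. Its gains at the two reports are $\varepsilon(\tau-\theta)$ and $\varepsilon(\tau'-\theta)$, which have opposite signs. Apply Lemma 2(ii).

(ii) We first show that $[z]$ is internal. Let $\Pi^{(k)}$ be $\Pi_z$ conditioned on $k$ points. If $\mathbb E_{\Pi^{(k)}}h$ were affine in $k$, then $H(tz)$ would be affine in $t$. So for some $k$, the signed measure $\sigma=\Pi^{(k)}-2\Pi^{(k+1)}+\Pi^{(k+2)}$ has $\int h\,d\sigma\ne0$.

The mass and intensity of $\sigma$ are zero. For small $\varepsilon$, the laws $\Pi_z\pm\varepsilon\sigma$ therefore lie in $\mathcal P$, have intensity $z$, and give $h$ expectations on opposite sides of $H(z)$.

For any $P$ and small $s>0$, the law $\{sP+\Pi_{z+s(z-\lambda_P)}\}/(1+s)$ has intensity $z$. A mixture of it, with positive weight, and one of $\Pi_z\pm\varepsilon\sigma$ has report $[z]$. So $[z]$ is internal.

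Now let $r$ be internal. By Lemma 1(i), $S(r,Q)$ is an affine function of $\Gamma(Q)$. Write it as $a+\ell(\lambda_Q)+\beta\,\mathbb E_Qh$ with $\ell$ linear. Consistency at $\Pi_{tz}$ gives

$$a+t\,\ell(z)+\beta H(tz)\ge-f(tz).$$

As $f(tz)=O(t\log t)$, this forces $\beta\ge0$. If $\mathbb E_Ph\ge H(\lambda_P)$, then $S(r,P)\ge S(r,\Pi_{\lambda_P})\ge-f(\lambda_P)$, and Lemma 1(ii) gives $R(P)=0$. Strict consistency fails at one of $\Pi_z\pm\varepsilon\sigma$. ∎

The threshold is sharp. Suppose that $h=\omega(n)$, with $\omega$ nonnegative, nondecreasing and $O(n^2)$. When $t|z|$ is a large integer $k$, the central limit theorem gives $H(tz)\ge\omega(k)/3$. So a strictly consistent extension exists if and only if $\omega(n)=O(n\log n)$.

**Example 5 ($F$, $G$ and $K$).** The nearest-neighbour function $G$ is built from the number of points with a neighbour within distance $s$. The empty space function $F$ is built from the volume within distance $s$ of the pattern. Part (i) covers both statistics, for all rational $s$ at once.

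The $K$-function is built from the number of pairs within distance $s$. For this statistic $H(tz)$ is a positive multiple of $t^2$. By part (ii), reporting an excess of close pairs at distance $s$ along with the intensity is never rewarded.

## 5 Application: Earthquake forecasting

Consider the epidemic-type aftershock sequence (ETAS) model of Ogata (1998) on $[0,T]\times\mathbb R^2$. We assume an empty initial history, a spatially constant background rate and independent, identically distributed magnitudes. An event $a=(s,w,m)$ triggers a Poisson process of direct aftershocks with intensity $\kappa(m)g(t-s)k_m(x-w)$.

Let each $k_m$ be a scale mixture of centred isotropic Gaussian densities, as the customary Gaussian and power-law kernels are. Assume that the model is subcritical and that $\kappa$ and the $k_m$ are uniformly bounded. Let $P$ be the law of the epicentres in $\mathcal X$.

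**Proposition 3.** *The law $P$ lies in $\mathcal P$, and $c_P$ is completely positive.*

*Proof.* The intensity is constant, positive and finite. The families started by background events form a Poisson process. Therefore $c_P$ is the density of ordered pairs of distinct events in the same family. There are two kinds of pairs.

In the first kind, the two events belong to the lines of different direct aftershocks of their last common ancestor $a$. Direct aftershocks are Poisson, so these pairs contribute (4). Here $\pi$ is the intensity measure of all events, and $z_a$ is the spatial intensity of the descendants of $a$.

In the second kind, one event descends from the other. Integrating over the times and magnitudes along the line of descent gives a mixture of convolutions $(k_{m_1}*\dots*k_{m_j})(x-y)$. The weights do not depend on location, because the event rate does not. Each convolution is a scale mixture of Gaussians, so it has the form (4) as in Example 2.

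Subcriticality makes the sums over generations converge geometrically. Hence $\sup_{a,x}z_a(x)$, $\sup_x\int z_a(x)\,\pi(da)$ and the total weight of the second mixture are finite, and $c_P$ is bounded. ∎

Suppose that a testing centre collects intensities and pair correlations, scores them consistently, and keeps the established ranking of Poisson forecasts. If earthquakes follow this model, a forecaster who reports its exact pair correlation has the same expected score as one who reports the same intensity and no clustering at all. The same holds on any grid, since complete positivity survives aggregation.

The second part of the proof uses spatial homogeneity. Forecasts conditioned on a particular past catalogue are not covered by Proposition 3 and must be checked against the criterion of Theorem 1.

## 6 Discussion

The Poisson score extends to a strictly consistent score for the whole distribution, but not to one for the first two moments. A burst of size $t$ with probability of order $t^{-2}$ changes the covariance by a fixed amount, while costing only about $(\log t)/t$ in Poisson divergence. The completely positive covariances are those that such bursts can imitate.

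The closest earlier results concern likelihoods. Kelly and Ripley (1976) showed that the attractive Strauss model cannot be normalized. The inequality $\langle u,z\otimes z\rangle\ge0$ in the proof of Theorem 1 corresponds to the stability condition for pair potentials (Ruelle, 1969). In maximum entropy problems, small masses far out can raise the highest moment at no cost in entropy (Junk, 2000), and Hauck et al. (2008) describe the resulting degenerate moments by cones. The burst idea comes from this literature.

Those results rule out particular exponential families, and so particular logarithmic scores. A consistent scoring function need not come from a normalizable density. Theorem 1 covers all consistent scoring functions and identifies the unrewarded laws exactly. Theorems 2 to 4 show how far the obstruction reaches.

A forecast experiment that wants to reward clustering has several choices. It can ask for full distributions, ask for statistics such as nearest-neighbour counts, or score the total count quadratically. It can also give up a single real-valued score and compare lexicographically, as Fissler and Hoga (2024) do for systemic risk. The extensions obtained from Lemma 2 are countable mixtures and serve as existence proofs. We have not studied how to choose them for good power in finite samples.
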